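# Exact Stability Conditions and Robustness Bounds for Asymmetric Networks of Leaky Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov diagonal stability is a standard convergence test for recurrent networks with asymmetric weights. It was proved valid for Hopfield networks in 1995, and for firing-rate networks with unequal but fixed time constants in December 2026. These results do not cover neurons whose time constant depends on their input, such as refractory Wilson–Cowan populations and gated units. In this work, we determine for which leaky neurons $\dot x=f(x,v)$ the test is valid. The answer is given by one explicit quantity, the *step slope*. If it lies in $[0,1]$, a residual energy built from local prediction errors yields global exponential stability and robustness to disturbances, with dimension-free constants. If it leaves $[0,1]$ anywhere, then under a mild nondegeneracy assumption some diagonally stable network built from that neuron has a periodic orbit. For real-analytic neurons, the condition is necessary and sufficient with no further assumption. We also show that the two known cases cannot be combined: a diagonally stable network that mixes Hopfield and firing-rate units can oscillate.

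## 1 Introduction

Many models of neural computation, biological and artificial, produce their output by relaxing to an equilibrium. With symmetric synapses, an energy function guarantees that the relaxation ends [1, 2]. Circuits of excitatory and inhibitory cells are not symmetric, and they need a different guarantee. A widely used one is Lyapunov diagonal stability, a single linear matrix inequality on the weights. It allows arbitrarily strong antisymmetric coupling and does not involve the time constants.

Whether this test is correct depends on the neuron model. Forti and Tesi [3] proved it for Hopfield networks. For firing-rate networks $\tau_i\dot x_i=-x_i+\phi_i((Wx+u)_i)$ with unequal time constants, it was a long-standing conjecture [4, 5]. That conjecture was recently proved in [6], which gives global exponential stability for all nondecreasing, 1-Lipschitz activations. A weaker spectral test proposed in [7] has been shown to fail [8].

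The theorem of [6] concerns a static nonlinearity followed by a fixed linear filter. In the Wilson–Cowan equations [9], however, the refractory factor makes the leak depend on the input. The same is true of gated units and liquid time-constant networks [10]. This leaves the general form of the problem, which to our knowledge has remained open: **for which neurons does diagonal stability of the weights imply global stability of the network?**

Our starting point is the analysis of predictive coding by Mali, Salvatori and Ororbia [11]. They use a sum of local prediction-error energies as a Lyapunov function, and study stability, convergence and robustness through its decay. We carry this idea to recurrent circuits that descend no gradient, replacing the squared error by an energy fitted to each neuron. Our contributions are:

- **Stability and Robustness Bounds:** Diagonal stability implies global exponential stability whenever all step slopes lie in $[0,1]$. This contains the stability theorem of [6] and covers the refractory Wilson–Cowan equations. The rate is explicit, and it depends on the weights only through the stability margin.
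- **Necessity of the Step Slope Condition:** From any neuron that violates the condition, we construct a finite, diagonally stable network that oscillates. This gives an if-and-only-if classification.
- **Comparison of Hopfield and Firing-Rate Units:** Although the test is valid for each type separately, it fails for networks containing both, even if every activation is $\tanh$.

Several ingredients have precedents. For firing-rate neurons, our energy reduces to the "kinetic energy" of Seung, Richardson, Lagarias and Hopfield [12], a relative of Fukushima's gap function [13]. Its dissipation inequality is an instance of $\delta$-passivity, which comes from population games [14, 15] and is known to compose across networks [16]. The converse is in the spirit of converse passivity theorems [17], with the added difficulty that the destabilizing system must itself be a finite neural network. It uses frequency conversion of the Manley–Rowe type [18]. None of these results, nor those of [6, 11], is assumed in our proofs.

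## 2 Background and Motivation

We consider $n$ neurons with states $x_i$, inputs $v_i$, a weight matrix $W$ and a constant external input $u$:

$$\dot x_i=f_i(x_i,v_i),\qquad v=Wx+u. \tag{1}$$

**Definition 2.1.** Let $J\subseteq\mathbb R$ be a closed interval with nonempty interior. A map $f:J\times\mathbb R\to\mathbb R$ is a *leaky neuron* with constants $0<a\le b$ if:

1. the leak $\ell=-\partial_xf$ exists, is continuous, and satisfies $a\le\ell\le b$;
2. $f$ is $b$-Lipschitz in $v$;
3. for every $v$ there is a rest state $\psi(v)\in J$ with $f(\psi(v),v)=0$.

By the mean value theorem, $f(x,v)$ has the sign of $\psi(v)-x$, and

$$a|\psi(v)-x|\le|f(x,v)|\le b|\psi(v)-x|. \tag{2}$$

It follows that $\psi$ is unique and $(b/a)$-Lipschitz. Solutions of (1) exist for all $t\ge0$ and remain in $\prod_iJ_i$. We view $\psi_i(v_i)$ as the network's prediction for neuron $i$, and we call $\epsilon_i=x_i-\psi_i(v_i)$ the *prediction error*. Two integrals will be used throughout:

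$$\Phi(x,\xi,v)=\int_\xi^v f(x,w)\,dw,\qquad D(x,\xi,v)=\int_\xi^v\ell(x,w)\,dw=-\partial_x\Phi .$$

**Definition 2.2.** The *step slope* of $f$ is

$$\Gamma(\xi,v)=\frac{f(\psi(\xi),v)}{D(\psi(\xi),\xi,v)},\qquad \xi\ne v. \tag{3}$$

The neuron is *slope-restricted* if $0\le\Gamma(\xi,v)\le1$ for all $\xi\neq v$.

The numerator is the initial speed of a resting neuron whose input jumps from $\xi$ to $v$. The denominator is the leak integrated over that jump. Changing the time constant, $f\mapsto f/\tau$, leaves $\Gamma$ unchanged.

For a *rate neuron* $f=(\phi(v)-x)/\tau$, the step slope is the chord slope $(\phi(v)-\phi(\xi))/(v-\xi)$. In general, the pointwise bound $0\le\partial_vf\le\ell$ is sufficient for slope restriction.

For a slope-restricted neuron and a state $z$ in the range of $\psi$, we define the *residual energy*

$$E(z,v)=\Phi(z,\xi,v),\qquad\text{where }\psi(\xi)=z. \tag{4}$$

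For the linear neuron $f=v-x$, this is half the squared prediction error, as in predictive coding.

### 2.1 Dynamical Systems Background

We first state the test on the weights.

**Definition 2.3.** The network (1) is *diagonally stable* with margin $\mu\in(0,1]$ if there are $\lambda_i>0$ such that

$$\langle y,Wy\rangle\le(1-\mu)\|y\|^2\quad\text{for all }y\in\mathbb R^n,$$

where $\langle y,y'\rangle=\sum_i\lambda_iy_iy_i'$ and $\|y\|^2=\langle y,y\rangle$. We write $L$ for the operator norm of $W$ in this norm.

This is the usual condition $\Lambda(W-I)+(W-I)^\top\Lambda\prec0$ with $\Lambda=\mathrm{diag}(\lambda_i)$. Next we state the two notions of convergence that we compare.

**Definition 2.4.** An equilibrium $x^*$ is *globally attracting* if every solution tends to it. It is *globally exponentially stable* if there are $C,\rho>0$ such that every solution satisfies $\|x(t)-x^*\|\le Ce^{-\rho t}\|x(0)-x^*\|$.

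Finally, the converse needs a neuron that responds nonlinearly to its input.

**Definition 2.5.** A leaky neuron is *curved* if, for some $\xi$, some integer $j\ge2$ and some nonzero $c_1,c_j$,

$$f(\psi(\xi),\xi+w)=c_1w+c_jw^j+O(|w|^{j+1})\qquad(w\to0).$$

Rate neurons with $\tanh$ or logistic activation are curved. The *ReLU neuron* is the rate neuron with $\phi(v)=\max(v,0)$.

## 3 Theoretical Results

We begin with the energy balance of a single neuron. All proofs are in the appendix.

**Theorem 3.1.** *Let $f$ be a slope-restricted leaky neuron. Then $\psi$ is nondecreasing and 1-Lipschitz, the energy (4) does not depend on the choice of $\xi$, and*

$$E(z,v)\ge\frac{a^2}{2b}\,(z-\psi(v))^2 .$$

*Let $v(t)$ be locally Lipschitz, and let $\dot z=f(z,v)$ with $z(0)=\psi(v(0))$. Then $z(t)$ stays in the range of $\psi$, and $E(z(t),v(t))$ is locally Lipschitz. For almost every $t$,*

$$\dot E=\dot z\,\dot v-p,\qquad\text{where}\quad p\ge\dot z^2\quad\text{and}\quad p\ge\frac{a^2}{b}E. \tag{5}$$

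A neuron thus receives energy at the rate $\dot z\dot v$ and dissipates it at the rate $p$. In a network, the weighted sum of the received terms is a quadratic form in the velocities, which is what diagonal stability controls.

For a network whose neurons have constants $a_i,b_i$, set $a=\min_ia_i$, $b=\max_ib_i$ and

$$\kappa=\min_i\frac{a_i^2}{b_i},\qquad\rho=\frac{\mu\kappa}{4},\qquad C=(1+L)\Big(1+\frac L\mu\Big)\Big(1+\frac{2Lb}{\mu\kappa}\Big).$$

**Theorem 3.2.** *A diagonally stable network of slope-restricted leaky neurons has a unique equilibrium $x^*$ for each $u$, and every solution satisfies*

$$\|x(t)-x^*\|\le Ce^{-\rho t}\|x(0)-x^*\|.$$

The neurons may all be different, and they need not be differentiable in their input. For the firing-rate networks of [6], we have $a_i=b_i=1/\tau_i$, so $\rho=\mu/(4\tau_{\max})$. This is within a factor of four of the best possible rate, since one linear neuron with $W=1-\mu$ decays at the rate $\mu/\tau$.

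### 3.1 Robustness Analysis

The same energy controls persistent disturbances of any size.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let $d(t)$ be measurable with $\|d(t)\|\le\delta$. Every solution of $\dot x_i=f_i(x_i,(Wx+u)_i)+d_i(t)$ that stays in $\prod_iJ_i$ satisfies*

$$\|x(t)-x^*\|\le C\Big(e^{-\rho t}\|x(0)-x^*\|+\frac{2\delta}{a}\Big).$$

In particular, a time-varying input $u(t)$ acts as a disturbance of size at most $b\sup_t\|u(t)-u\|$, however quickly it varies. In that case the solution stays in $\prod_iJ_i$ automatically.

### 3.2 The Step Slope as an Exact Criterion

A condition obtained from one Lyapunov function could be an artifact of that function. The next theorem shows that this one is not.

**Theorem 3.4.** *Let $f$ be a leaky neuron that is not slope-restricted. Let $\tilde f$ be the ReLU neuron or any curved leaky neuron, possibly $f$ itself. Then there is a finite network with $W+W^\top\prec2I$ and a constant input that has a nonconstant periodic solution. It consists of copies of $f$ and of neurons $\tilde f/\tau$ with various $\tau>0$.*

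The construction has three steps. First, a neuron that violates the condition produces net energy under a suitable periodic input. Second, slow copies of $\tilde f$ move this energy between harmonics with almost no loss, until every harmonic of the input has a surplus. Third, phase-shifted copies of all these neurons are arranged in a ring, where they generate each other's inputs.

Combining Theorems 3.2 and 3.4 gives our main result.

**Theorem 3.5 (Classification).** *Let $\mathcal F$ be a set of leaky neurons that is closed under $f\mapsto f/\tau$ for all $\tau>0$. Suppose that $\mathcal F$ contains a curved neuron or the ReLU neuron, or that all its members are real-analytic. Then the following are equivalent:*

1. *Every diagonally stable network over $\mathcal F$ has a globally attracting equilibrium for every $u$.*
2. *Every such network has a globally exponentially stable equilibrium for every $u$.*
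3. *Every member of $\mathcal F$ is slope-restricted.*

This criterion cannot be found by linearization. Suppose that the neurons are $C^1$ and that $0\le\psi_i'\le1$. Then a diagonally stable network has a unique equilibrium, by Lemma A.1. Its linearization there is stable, by Theorem 3.2 applied to linear neurons. Section 4 shows that such a network can still oscillate.

**Comparison between Hopfield and Firing-Rate Units.** A Hopfield unit applies the activation after the filter: $\dot s=-s+v$, with output $x=\tanh s$. A rate neuron applies it before the filter. Diagonally stable networks of the first kind converge by [3], and those of the second kind converge by [6].

**Theorem 3.6.** *There is a finite network of $\tanh$ Hopfield units and $\tanh$ rate neurons, with $W+W^\top\prec2I$ and a constant input, that has a nonconstant periodic solution.*

## 4 Worked Examples

We illustrate the results with exact calculations in place of simulations. Suppose that $0\le\Gamma_i\le\gamma_i$ with $\gamma_i>0$. Replace $f_i(x,v)$ by $f_i(x,v/\gamma_i)$, and multiply row $i$ of $W$ and $u_i$ by $\gamma_i$. This preserves all trajectories and divides $\Gamma_i$ by $\gamma_i$. The test should therefore be applied to $\mathrm{diag}(\gamma_i)W$. For a curved neuron, Theorem 3.4 shows that no gain below $\sup\Gamma_i$ is valid for all networks.

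**Wilson–Cowan populations.** Let $\tau\dot x=-x+(1-rx)\sigma(v)$ on $J=[0,1/r]$. Here $r>0$, and $\sigma\ge0$ is bounded, nondecreasing and Lipschitz. Then $\psi=\sigma/(1+r\sigma)$ and

$$\Gamma(\xi,v)=\frac{\sigma(v)-\sigma(\xi)}{(1+r\sigma(\xi))\int_\xi^v(1+r\sigma(w))\,dw}.$$

Thus $0\le\Gamma\le\mathrm{Lip}(\sigma)$. With 1-Lipschitz activations, diagonal stability gives global exponential stability for all refractory periods and all time constants.

It is tempting to absorb the refractory factor into the activation and use the slope of $\psi$ as the gain. This is incorrect. Take $r=1$, $\psi(v)=\min(\max(v,0),\tfrac12)$ and $\sigma=\psi/(1-\psi)$. Then $\psi$ is 1-Lipschitz, but $\Gamma(0,\tfrac12)=1/\ln2>1$. The neuron is curved at $\xi=\tfrac14$. Hence some diagonally stable network made only of these populations oscillates.

**Gated units.** Let $\dot x=G(v)(\phi(v)-x)$ on a compact interval containing the range of $\phi$. Assume that $G$ and $\phi$ are smooth and Lipschitz, and that $G$ lies between two positive constants. Then

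$$\Gamma(\xi,\xi+w)=\frac{G(\xi+w)\,(\phi(\xi+w)-\phi(\xi))}{\int_\xi^{\xi+w}G}=\phi'(\xi)+\frac w2\Big(\phi''(\xi)+\phi'(\xi)\frac{G'(\xi)}{G(\xi)}\Big)+O(w^2).$$

For nondecreasing $\phi$, the gain is at most $\sup\phi'\cdot\sup G/\inf G$. For $\phi=\tanh$, every gate with $G'(0)\ne0$ raises the gain strictly above $1$, although gating changes no equilibrium.

**Negative feedback rings.** Let $n\ge3$, with $v_1=-x_n+u_1$ and $v_i=x_{i-1}+u_i$ for $i\ge2$. Arcak and Sontag [19] proved that $\mathrm{diag}(\gamma_i)W-I$ is diagonally stable exactly when $\prod_i\gamma_i<\sec^n(\pi/n)$. They deduced global stability when the upstream variable enters through a single additive or multiplicative term [19, 20].

Theorem 3.2 gives this secant criterion for arbitrary leaky kinetics with $0\le\Gamma_i\le\gamma_i$. The constant is sharp, because the linear neurons $f_i=\gamma_iv-x$ produce the eigenvalue $-1+(\prod_i\gamma_i)^{1/n}e^{\mathrm i\pi/n}$.

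## 5 Conclusion

We adapted the prediction-error energy of predictive coding to asymmetric recurrent networks, and used it to identify the leaky neurons for which diagonal stability is a valid test. When the energy dissipates, it gives explicit convergence and robustness bounds. When it does not, the surplus can sustain an oscillation.

The results have three limits. They concern neurons with one state and one input, so gates driven by a separate weight matrix are not covered. The oscillating networks come with no bound on their size. Necessity is not proved for non-analytic families that contain neither a curved neuron nor the ReLU neuron.

## References

[1] M. A. Cohen and S. Grossberg, "Absolute stability of global pattern formation and parallel memory storage by competitive neural networks," *IEEE Trans. Syst. Man Cybern.*, vol. 13, 1983.

[2] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *PNAS*, vol. 81, 1984.

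[3] M. Forti and A. Tesi, "New conditions for global stability of neural networks with application to linear and quadratic programming problems," *IEEE Trans. Circuits Syst. I*, vol. 42, 1995.

[4] S. Betteti, W. Retnaraj, A. Davydov, J. Cortés, and F. Bullo, "Competition, stability, and functionality in excitatory-inhibitory neural circuits," arXiv:2512.05252.

[5] W. Retnaraj, S. Betteti, A. Davydov, F. Bullo, and J. Cortés, "Timescale limits of linear-threshold networks," arXiv:2604.16710.

[6] "Global stability certificates for asymmetric firing-rate networks," arXiv:2612.15707.

[7] E. Nozari and J. Cortés, "Hierarchical selective recruitment in linear-threshold brain networks, Part I," arXiv:1809.01674.

[8] Ş. Sabău, "A counterexample to a conjecture on the global exponential stability of linear-threshold networks," arXiv:2612.10134.

[9] H. R. Wilson and J. D. Cowan, "Excitatory and inhibitory interactions in localized populations of model neurons," *Biophys. J.*, vol. 12, 1972.

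[10] R. Hasani, M. Lechner, A. Amini, D. Rus, and R. Grosu, "Liquid time-constant networks," in *Proc. AAAI*, 2021.

[11] A. Mali, T. Salvatori, and A. G. Ororbia, "Tight stability, convergence, and robustness bounds for predictive coding networks," arXiv:2410.04708.

[12] H. S. Seung, T. J. Richardson, J. C. Lagarias, and J. J. Hopfield, "Minimax and Hamiltonian dynamics of excitatory-inhibitory networks," in *NIPS*, 1997.

[13] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Math. Program.*, vol. 53, 1992.

[14] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[15] S. Park, J. S. Shamma, and N. C. Martins, "Passivity and evolutionary game dynamics," in *Proc. IEEE CDC*, 2018.

[16] K. S. Schweidel and M. Arcak, "Compositional analysis of interconnected systems using delta dissipativity," *IEEE Control Syst. Lett.*, vol. 6, 2022.

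[17] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018.

[18] J. M. Manley and H. E. Rowe, "Some general properties of nonlinear elements, Part I: General energy relations," *Proc. IRE*, vol. 44, 1956.

[19] M. Arcak and E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," *Automatica*, vol. 42, 2006.

[20] M. Arcak and E. D. Sontag, "A passivity-based stability criterion for a class of biochemical reaction networks," *Math. Biosci. Eng.*, vol. 5, 2008.

# Appendix

## A Theorems on Stability and Robustness

### A.1 Proof of Theorem 3.1

**Step 1: The rest curve.** Let $v>\xi$. By the mean value theorem, $f(\psi(\xi),v)=\ell(y,v)(\psi(v)-\psi(\xi))$ for some $y$ between $\psi(\xi)$ and $\psi(v)$. Therefore

$$\frac{\psi(v)-\psi(\xi)}{v-\xi}=\Gamma(\xi,v)\,\frac{D(\psi(\xi),\xi,v)}{(v-\xi)\,\ell(y,v)} .$$

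The last fraction is positive, and it tends to $1$ as $v\downarrow\xi$. Since $\psi$ is Lipschitz, $0\le\psi'\le1$ almost everywhere.

**Step 2: A maximum formula.** Let $\psi(\xi)=z$. Since $\psi$ is nondecreasing, $f(z,\cdot)$ is nonpositive to the left of $\xi$ and nonnegative to the right. Hence

$$\Phi(z,\xi,v)=\max_{\xi'\in\mathbb R}\Phi(z,\xi',v). \tag{6}$$

In particular, $E$ does not depend on the choice of $\xi$.

**Step 3: Bounds on the energy.** Write $F=f(z,v)$, $D=D(z,\xi,v)$ and $p=FD$. If $v=\xi$, all the quantities involved vanish. Otherwise $F=\Gamma D$, so

$$p=\Gamma D^2\ge\Gamma^2D^2=F^2,\qquad p=|F||D|\ge a|F||v-\xi|.$$

For $w$ between $\xi$ and $v$, (2) and the monotonicity of $\psi$ give $|f(z,w)|\le b|\psi(v)-z|\le(b/a)|F|$. Thus $E\le(b/a)|F||v-\xi|\le(b/a^2)p$.

The function $f(z,\cdot)$ is $b$-Lipschitz, vanishes at $\xi$, and does not change sign between $\xi$ and $v$. Therefore $|v-\xi|\ge|F|/b$, and

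$$E\ge\int_0^{|F|/b}(|F|-bs)\,ds=\frac{F^2}{2b}\ge\frac{a^2}{2b}(z-\psi(v))^2 .$$

**Step 4: The time derivative.** On $[0,T]$, the input stays in a compact interval $I$. The interval $\psi(I)$ contains $z(0)$. It is invariant because $\dot z$ has the sign of $\psi(v)-z$. By (6),

$$E(z(t),v(t))=\max_{\xi\in I}\Phi(z(t),\xi,v(t)).$$

This is a maximum of uniformly Lipschitz functions of $t$, so it is Lipschitz.

Fix a time $t_0\in(0,T)$ at which both this function and $v$ are differentiable, and fix $\xi$ with $\psi(\xi)=z(t_0)$. The difference $E(z(t),v(t))-\Phi(z(t),\xi,v(t))$ is nonnegative and vanishes at $t_0$. Its derivative at $t_0$ is therefore zero. This gives $\dot E=F\dot v-D\dot z=\dot z\dot v-p$. ∎

### A.2 Proof of Theorems 3.2 and 3.3

We first show that the prediction error controls the distance to equilibrium.

**Lemma A.1.** *Let the network be diagonally stable, and let each $\psi_i$ be nondecreasing and 1-Lipschitz. Then $\epsilon(x)=x-\psi(Wx+u)$ has a unique zero $x^*$, and*

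$$\frac{\|\epsilon(x)\|}{1+L}\le\|x-x^*\|\le\Big(1+\frac L\mu\Big)\|\epsilon(x)\|.$$

*Proof.* Take two points of $\mathbb R^n$. Let $\Delta x$, $\Delta\epsilon$ and $\Delta\psi=\Delta x-\Delta\epsilon$ be the differences of the corresponding quantities. Coordinatewise, $(\Delta\psi_i)^2\le\Delta\psi_i\,(W\Delta x)_i$. Hence

$$\|\Delta\psi\|^2\le\langle\Delta\psi,W\Delta\psi+W\Delta\epsilon\rangle\le(1-\mu)\|\Delta\psi\|^2+L\|\Delta\psi\|\|\Delta\epsilon\|.$$

It follows that $\|\Delta x\|\le(1+L/\mu)\|\Delta\epsilon\|$. Thus the continuous map $\epsilon$ is injective and has closed image. Its image is open by invariance of domain, so it is all of $\mathbb R^n$. The left inequality holds because $\epsilon$ is $(1+L)$-Lipschitz. ∎

Theorem 3.2 is the case $\delta=0$ of Theorem 3.3, so we prove the latter.

**Step 1: Auxiliary neurons.** The true state may lie outside the range of $\psi$, where $E$ is undefined. We therefore drive a second copy of each neuron with the true input $v=Wx+u$, starting it at rest:

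$$\dot z_i=f_i(z_i,v_i),\qquad z_i(0)=\psi_i(v_i(0)).$$

The difference $\zeta=x-z$ satisfies $\zeta(0)=\epsilon(x(0))$ and $\dot\zeta_i=-c_i(t)\zeta_i+d_i$, where $a\le c_i(t)\le b$. Put $\epsilon_0=\|\epsilon(x(0))\|$. Then

$$\|\zeta\|\le\epsilon_0e^{-at}+\frac\delta a,\qquad\|\dot\zeta\|\le b\Big(\epsilon_0e^{-at}+\frac{2\delta}a\Big). \tag{7}$$

**Step 2: Decay of the total energy.** Let $\tilde E=\sum_i\lambda_iE_i(z_i,v_i)$ and $P=\sum_i\lambda_ip_i$. Then $\tilde E(0)=0$, and Theorem 3.1 gives $P\ge\|\dot z\|^2$ and $P\ge\kappa\tilde E$. Since $\dot v=W\dot z+W\dot\zeta$, for almost every $t$ we have

$$\dot{\tilde E}=\langle\dot z,W\dot z+W\dot\zeta\rangle-P\le-\mu P+L\sqrt P\,\|\dot\zeta\|\le-\frac\mu2P+\frac{L^2}{2\mu}\|\dot\zeta\|^2\le-2\rho\tilde E+\frac{L^2}{2\mu}\|\dot\zeta\|^2 .$$

Put $B(t)=\epsilon_0e^{-\rho t}+2\delta/a$. We integrate, apply Minkowski's inequality with (7), and use $a-\rho\ge\rho$:

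$$\sqrt{\tilde E(t)}\le\frac{L}{\sqrt{2\mu}}\Big(\int_0^te^{-2\rho(t-s)}\|\dot\zeta(s)\|^2ds\Big)^{1/2}\le\frac{Lb\,B(t)}{\sqrt{2\mu}\sqrt{2\rho}}=\frac{Lb}{\mu\sqrt\kappa}B(t).$$

**Step 3: Return to the true state.** By Theorem 3.1, $\|z-\psi(v)\|^2\le2\tilde E/\kappa$. Hence

$$\|\epsilon(x(t))\|\le\|\zeta\|+\|z-\psi(v)\|\le\Big(1+\frac{2Lb}{\mu\kappa}\Big)B(t).$$

Applying Lemma A.1 at times $t$ and $0$ gives the stated bound. ∎

## B Theorems on Oscillation

Here a *unit* is a leaky neuron or a $\tanh$ Hopfield unit, with any time constant. For a bounded periodic input $v$, the period map of the unit's state is a contraction. The unit therefore has a unique periodic output $x=Rv$.

For a leaky neuron, $x$ lies between $\inf\psi(v)$ and $\sup\psi(v)$. Two solutions satisfy $\frac d{dt}|x-x'|\le-a|x-x'|+b|v-v'|$, so for period $T$,

$$\|Rv-Rv'\|_\infty\le\frac{b}{1-e^{-aT}}\int_0^T|v-v'|\,dt. \tag{8}$$

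A Hopfield unit is a linear leaky neuron followed by $\tanh$. For either kind of unit, $R$ is therefore continuous on the space of continuous $T$-periodic functions, and it maps bounded sets to sets bounded in $C^1$.

We call a unit *active* if some real trigonometric polynomial $v$, of some period, gives $\oint\dot x(\dot v-\dot x)\,dt<0$. Here $\oint$ denotes the integral over one period.

For period $2\pi$, write $\hat x(k)=\frac1{2\pi}\oint xe^{-\mathrm ikt}dt$ and define

$$h_k=\mathrm{Re}\big(\overline{\hat x(k)}\,\hat v(k)\big)-|\hat x(k)|^2 .$$

Parseval's identity gives

$$\oint\dot x(\dot v-\dot x)\,dt=4\pi\sum_{k\ge1}k^2h_k. \tag{9}$$

When $v$ has degree at most $K$, we call $(h_1,\dots,h_K)$ a *profile* of the unit.

### B.1 Three Lemmas

**Lemma B.1 (Energy production).** *A leaky neuron that is not slope-restricted is active.*

*Proof.* Suppose that $\Gamma(\xi,v_1)\notin[0,1]$, and let $x_0=\psi(\xi)$. Define

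$$Q(x,v)=f(x,v)\big(D(x,\xi,v)-f(x,v)\big).$$

Then $Q(x_0,v_1)=D^2\,\Gamma(1-\Gamma)<0$, and $Q(x,\xi)=-f(x,\xi)^2\le0$ for every $x$. Also $\psi(v_1)\ne x_0$.

Choose $x_1,x_2$ so that $x_0,x_1,x_2,\psi(v_1)$ is strictly monotone and $Q(\cdot,v_1)<0$ between $x_1$ and $x_2$. The input $v_1$ moves the state from $x_1$ to $x_2$ in finite time, and the input $\xi$ moves it back. This defines a square-wave input whose periodic response satisfies $\oint Q(x,v)\,dt<0$.

The Fejér means of the square wave are uniformly bounded and converge to it almost everywhere. By (8), their responses converge uniformly. Dominated convergence then gives $\oint Q\,dt<0$ for some trigonometric polynomial $v$.

For this input, $\frac d{dt}\Phi(x,\xi,v)=\dot x\dot v-D(x,\xi,v)\dot x$ has zero integral over a period. Hence $\oint\dot x(\dot v-\dot x)\,dt=\oint Q\,dt<0$. ∎

**Lemma B.2 (Frequency conversion).** *Let $\tilde f$ be a curved neuron or the ReLU neuron, and let $K\ge3$. Let $\mathcal C\subseteq\mathbb R^K$ be the closed convex cone generated by the profiles of the neurons $\tilde f/\tau$, $\tau>0$. Then $\mathcal C$ contains the hyperplane $\Pi=\{g:\sum_kk^2g_k=0\}$.*

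*Proof.* **Step 1: The slow limit.** Let $v$ have degree at most $K$, and let $\bar x$ be a state for which $y(t)=\tilde f(\bar x,v(t))$ has mean zero. We claim that $\mathcal C$ contains the vector with entries

$$g_k=\frac1k\,\mathrm{Re}\big(\mathrm i\,\hat v(k)\,\overline{\hat y(k)}\big). \tag{10}$$

The response $x_\tau$ of $\tilde f/\tau$ is bounded uniformly in $\tau$, so $x_\tau(t)-x_\tau(0)=O(1/\tau)$. Both $\tilde f(x_\tau,v)$ and $\tilde f(\bar x,v)$ have mean zero. The lower bound on the leak then forces $x_\tau(0)-\bar x=O(1/\tau)$.

Thus $\tau\dot x_\tau\to y$ uniformly as $\tau\to\infty$. It follows that $\tau\hat x_\tau(k)\to\hat y(k)/(\mathrm ik)$ and $\tau h_k\to g_k$, which proves the claim.

**Step 2: The ReLU neuron.** For $2\le k\le K$, take

$$v=\cos t-\cos\frac{\pi}{2k}+\eta\sin kt,$$

and let $\bar x$ be the mean of $\max(v,0)$. Only $g_1$ and $g_k$ can be nonzero. Since $y$ is a function of $v$, we have $g_1+k^2g_k=\frac1{4\pi}\oint y\dot v\,dt=0$.

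Moreover, $g_k=\eta\,\mathrm{Re}\,\hat y(k)/(2k)$. At $\eta=0$ we have $\hat y(k)>0$, because $\cos kt>0$ wherever $v>0$. For small $\eta\neq0$, the entry $g_k$ therefore has the sign of $\eta$. Hence $\mathcal C$ contains $\pm(\mathbf e_k-k^2\mathbf e_1)$, where the $\mathbf e_k$ are the coordinate vectors. These vectors span $\Pi$.

**Step 3: A curved neuron.** Take $\xi$ and $j$ from Definition 2.5, and let $\bar x=\psi(\xi)$. Let $q$ be a real trigonometric polynomial of mean zero and degree at most $K$, and put $v=\xi+\beta+\eta q$ with $\eta>0$ small.

The mean of $y$ is $c_1\beta+O((|\beta|+\eta)^j)$. By the intermediate value theorem, it vanishes for some $\beta=O(\eta^j)$. For this $\beta$,

$$y=c_1(\beta+\eta q)+c_j\eta^jq^j+O(\eta^{j+1}).$$

The linear term contributes nothing to (10). Hence $g/\eta^{j+1}\to c_jH(q)$ as $\eta\to0$, where

$$H_k(q)=\frac1k\,\mathrm{Re}\big(\mathrm i\,\hat q(k)\,\widehat{q^j}(-k)\big).$$

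Replacing $q(t)$ by $q(-t)$ reverses the sign of $H(q)$. So $\mathcal C$ contains the linear span of all the vectors $H(q)$.

Let $m\in\mathbb R^K$ be orthogonal to this span. Put $\nu_k=m_k/k$ and $\nu_{-k}=-\nu_k$. Expanding $\widehat{q^j}$ and symmetrizing gives

$$0=\sum_{k=1}^Km_kH_k(q)=\frac{\mathrm i}{2(j+1)}\sum_{k_0+\dots+k_j=0}(\nu_{k_0}+\dots+\nu_{k_j})\,\hat q(k_0)\cdots\hat q(k_j),$$

where all indices are nonzero and at most $K$ in absolute value. Distinct monomials in $\hat q(1),\dots,\hat q(K)$ and their conjugates are linearly independent. Therefore $\nu_{k_0}+\dots+\nu_{k_j}=0$ for every such tuple. Padding shorter tuples with pairs $(1,-1)$, we obtain the following relations.

- If $j$ is even, the tuples $(1,k,-k-1)$ give $\nu_{k+1}=\nu_k+\nu_1$.
- If $j$ is odd, the tuples $(1,1,k,-k-2)$ give $\nu_{k+2}=\nu_k+2\nu_1$. The tuple $(2,2,-1,-3)$ then gives $\nu_2=2\nu_1$.

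In both cases $m_k=k^2\nu_1$ for all $k$. The span therefore contains $\Pi$. ∎

**Lemma B.3 (Closing the loop).** *Suppose that $m$ units have profiles whose sum is negative in each of the $K$ entries. Then, for large $N$, there is a network of $N$ copies of each unit, with $W+W^\top\prec2I$ and a constant input, that has a nonconstant $2\pi$-periodic solution.*

*Proof.* Collect the $m$ inputs into an $\mathbb R^m$-valued trigonometric polynomial $v^0$, with Fourier coefficients $V_k\in\mathbb C^m$. Let $R$ act coordinatewise. The hypothesis says that $X=\widehat{Rv^0}(k)$ satisfies

$$\mathrm{Re}(V_k^*X)<|X|^2,\qquad1\le k\le K. \tag{11}$$

**Step 1: One matrix for each harmonic.** Any $X$ satisfying (11) is nonzero. For such $X$, define

$$M_k(X)=\frac{V_kX^*-XV_k^*}{|X|^2}+\frac{(V_k^*X)\,XX^*}{|X|^4}.$$

Then $M_k(X)X=V_k$. The first term is skew-Hermitian, so the only possible nonzero eigenvalue of the Hermitian part of $M_k(X)$ is $\mathrm{Re}(V_k^*X)/|X|^2<1$.

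Let $\mathcal B$ be a closed sup-norm ball about $v^0$ in the continuous $2\pi$-periodic functions. Since $R$ is continuous, we can take $\mathcal B$ so small that each $\widehat{Rv}(k)$, for $v\in\mathcal B$, stays in a compact set on which (11) holds. For $v\in\mathcal B$, write $x=Rv$, $M_k=M_k(\hat x(k))$ and $M_{-k}=\overline{M_k}$.

**Step 2: A self-consistent input.** For $N>2K$, put $\theta_\alpha=2\pi\alpha/N$ and define

$$(\mathcal T_Nv)(t)=V_0+\sum_{0<|k|\le K}M_k\,\frac1N\sum_{\alpha=0}^{N-1}e^{-\mathrm ik\theta_\alpha}x(t+\theta_\alpha).$$

The inner average is a Riemann sum. Since $R\mathcal B$ is bounded in $C^1$, it equals $\hat x(k)e^{\mathrm ikt}+O(1/N)$, uniformly in $t$ and in $v\in\mathcal B$. Because $M_k\hat x(k)=V_k$, we obtain $\mathcal T_Nv=v^0+O(1/N)$.

For large $N$, the map $\mathcal T_N$ therefore sends $\mathcal B$ into itself. It is continuous, and its image is bounded in $C^1$ and hence precompact. Schauder's theorem gives a fixed point $v$. We keep the corresponding $x$ and $M_k$.

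**Step 3: The ring.** Place one copy of each unit at each site $\alpha=0,\dots,N-1$. Give every site the external input $V_0$, and connect the sites by the real blocks

$$W_{\alpha\alpha'}=\frac1N\sum_{0<|k|\le K}M_k\,e^{\mathrm ik(\theta_\alpha-\theta_{\alpha'})}.$$

If each site $\alpha$ has output $x(t+\theta_\alpha)$, then its input is $(\mathcal T_Nv)(t+\theta_\alpha)=v(t+\theta_\alpha)$. These outputs therefore come from an exact periodic solution of the network. It is nonconstant because $\hat x(1)\ne0$.

It remains to check the weights. Choose $\mu\in(0,1]$ so that the Hermitian part of every $M_k$ is at most $(1-\mu)I$. For a real vector $y=(y_\alpha)$, put $Y_k=N^{-1/2}\sum_\alpha e^{-\mathrm ik\theta_\alpha}y_\alpha$. The indices $0<|k|\le K$ are distinct modulo $N$, so

$$y^\top Wy=\sum_{0<|k|\le K}\mathrm{Re}(Y_k^*M_kY_k)\le(1-\mu)\sum_{0<|k|\le K}|Y_k|^2\le(1-\mu)|y|^2 .$$

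Hence $W+W^\top\prec2I$. ∎

### B.2 Proof of Theorem 3.4

By Lemma B.1, $f$ is active. The rest of the argument applies to any active unit.

Change the unit of time so that the input witnessing activity has period $2\pi$. This multiplies all vector fields by one constant, and we undo the change at the end. By (9), for some $K\ge3$ the active unit has a profile $h$ with $\sum_{k\le K}k^2h_k<0$.

Choose $s>0$ with $\sum_{k\le K}k^2(h_k+s)=0$. By Lemma B.2,

$$-h-s(1,\dots,1)\in\Pi\subseteq\mathcal C .$$

We approximate this vector by a finite combination $h'$ of profiles of neurons $\tilde f/\tau$, with nonnegative rational coefficients. For a close enough approximation, every entry of $h+h'$ is negative.

Clearing denominators gives a finite list of units, with repetitions, whose profiles have a negative sum in every entry. Lemma B.3 then gives the required network. ∎

### B.3 Proof of Theorem 3.5

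Theorem 3.2 gives (3)⇒(2), and (2)⇒(1) is immediate. Suppose now that some $f\in\mathcal F$ is not slope-restricted. If $\mathcal F$ contains a curved neuron or the ReLU neuron, Theorem 3.4 shows that (1) fails. It remains to treat a real-analytic $f$ that is not curved.

**Case 1: $\psi$ has a chord slope $s\notin[0,1]$**, between inputs $\xi$ and $v$. Take a single neuron with $W=1/s<1$ and $u=\xi-W\psi(\xi)$. This network is diagonally stable. It has the two distinct equilibria $\psi(\xi)$ and $\psi(v)$, so (1) fails.

**Case 2: $0\le\psi'\le1$ everywhere.** We show that this case cannot occur. The function $\psi$ is not constant, since otherwise $\Gamma\equiv0$. Hence $\partial_vf=\ell\psi'>0$ at the rest points $(\psi(\xi),\xi)$ for all $\xi$ in some open interval.

Because $f$ is not curved, all higher derivatives in $v$ vanish at these points. So $f(x,\cdot)$ is affine for all $x$ in an open interval. By analyticity, $f(x,v)=c(x)v-g(x)$ everywhere, for some functions $c$ and $g$.

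The leak $g'(x)-c'(x)v$ is bounded, so $c$ is constant. It follows that $\Gamma(\xi,v)=c/g'(\psi(\xi))=\psi'(\xi)\in[0,1]$, a contradiction. ∎

### B.4 Proof of Theorem 3.6

The $\tanh$ rate neuron is curved, with $\xi=0$ and $j=3$. By the argument of Section B.2, it suffices to show that the Hopfield unit is active.

Let $q(t)=\sin t+\frac12\sin2t$ and $s(t)=-1+\eta\,q(\omega t)$. The input $v=s+\dot s$ is a trigonometric polynomial, and its periodic response is $x=\tanh s$. Write $\mathrm{avg}$ for the mean over a period. Integration by parts gives

$$\mathrm{avg}(\dot x\dot v)=\mathrm{avg}\big(\tanh'(s)\,\dot s^2\big)-\tfrac12\,\mathrm{avg}\big(\tanh''(s)\,\dot s^3\big)=A_2\,\omega^2-A_3\,\omega^3 .$$

Here $A_2$ and $A_3$ do not depend on $\omega$, and

$$A_3=\tfrac12\eta^3\,\mathrm{avg}\big(\tanh''(-1+\eta q)\,q'^3\big).$$

Since $\tanh''(-1)>0$ and $\mathrm{avg}(q'^3)=\frac34$, we have $A_3>0$ for small $\eta>0$. For large $\omega$, it follows that $\oint\dot x\dot v\,dt<0$. Hence $\oint\dot x(\dot v-\dot x)\,dt<0$, and the unit is active. ∎
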